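\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{sparse}{Sparsification theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\dR}{\mathbb{R}}

\begin{document}

\title{How many consultants does an investor need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
An investor who faces $d$ possible states buys signals, one at a time, from a market of consultants. Her optimal strategy may employ arbitrarily many of them. We determine how many she must retain for her regret to be within a bounded factor of the optimum, uniformly over all markets, priors, payoffs and fees: exactly $d(d-1)$. When her goal is to identify the state, $O(d^2)$ consultants achieve a factor of $O(\ln d)$, and no polynomial number of consultants achieves a smaller order. With two states, an explicit rule that uses two consultants achieves the factor $3$, and this constant is best possible.
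\end{quote}

\section{Introduction}

A decision maker (DM) who pays for information usually works with a short list of sources. A fund retains a few of the experts on the market, and a clinic is equipped for a few of the available tests. In this paper we ask how long the list has to be, and what the DM loses by confining herself to it.

We use the model of Cornfeld, Lehrer, and Solan (2024), henceforth CLS, with an arbitrary finite number $d$ of states. At each stage the DM either pays a fee $c$ for a signal from a consultant of her choice, or stops and acts. For two states, CLS point out that an optimal strategy may need any number of consultants, and they single out a symmetric case in which one is enough. They also show that a consultant who sometimes reveals the state is used once the fee is small enough.

Such consultants show why the classical theory does not answer our question. That theory fixes the market, lets $c$ go to $0$, and ranks consultants by Kullback--Leibler divergences. A consultant who reveals the state with probability $t$ and is otherwise silent has infinite divergence, yet he is useless when $c/t$ exceeds the stakes. Thus, how small the fee must be depends on the market. We look for guarantees that hold for all markets and all fees at once.

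Call a subset of the consultants a \emph{panel}. The DM's \emph{regret}, or Bayes risk, is her expected spending on fees plus her expected loss from wrong actions. The \emph{price} of a panel is the ratio between her minimal regret with the panel and her minimal regret with the whole market. We prove three results.

First, for arbitrary payoffs some panel of at most $d(d-1)$ consultants has a price bounded by a function of $d$ alone. With one consultant fewer, no bound exists (Theorem~\ref{thm:size}).

Second, suppose that the DM has to identify the state. Any strategy whose error probabilities are at most $1/8$ can be replaced by one that uses $O(d^2)$ consultants, meets the same error tolerances, and in every state makes $O(\ln d)$ times as many consultations on average (Theorem~\ref{thm:log}). With unit payoffs this gives a price of $O(\ln d)$ for every prior and fee. The logarithm cannot be avoided, even by panels of $2^{d^{1/3}}$ consultants (Theorem~\ref{thm:price}). Hence both the size and the price have the optimal order.

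Third, in the two-state model of CLS we give an index that selects two consultants, a threshold rule that uses them, and a formula for the regret. The rule is within a factor $3$ of the optimum, and no method of selecting and using two consultants guarantees a smaller factor (Theorem~\ref{thm:three}).

The main observation behind the second result is that an accurate strategy must separate any two states by means of consultants that it uses in \emph{both} of them. As a consequence, we may forget everything about the strategy except its expected demand for each consultant in each state. The DM can then locate the state by repeatedly drawing a state from her posterior and imitating the demand in that state. Finally, each of the $d$ demand vectors can be replaced by one that involves only $O(d)$ consultants.

\paragraph{Related literature}
Sequential testing was developed by Wald (1945), and the choice among experiments was added by Chernoff (1959) and Bessler (1960). For a fixed market and $c\to0$, their theory leads to one linear program per state, with $d-1$ constraints, so that $d(d-1)$ experiments suffice in the limit. Keener (1984) studied second-order efficiency. Naghshvar and Javidi (2013) gave non-asymptotic bounds with constants that depend on the experiments. Gan, Jia, and Li (2021) gave approximation algorithms under parametric assumptions on the signals.

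The closest paper to ours is G.~Li et al.\ (2026). For two states and binary signals, they show that exact optimality may require all sources, that one source can be arbitrarily bad, and that switching between two specialists is asymptotically optimal as the error tolerance vanishes. Our two-state rule has the same form, which goes back to Chernoff. It selects the specialists by a different index, and its guarantee holds at every fee. Z.~Li and Liu (2026) rank experiments by their directed Kullback--Leibler divergences when budgets are large or costs are small. We know of no earlier bound on the price of a panel that is uniform over markets and fees.

Several of our tools are borrowed. The stopping rule is that of Armitage (1950), and the division into search and confirmation follows Kiefer and Sacks (1963). Sampling from the posterior is due to Thompson (1933), and we analyze it by entropy, as do Russo and Van Roy (2016). The sparsification theorem is due to de Carli Silva, Harvey, and Sato (2016), who extend Batson, Spielman, and Srivastava (2012). Example~\ref{ex:log} uses independent families of sets (Kleitman and Spencer, 1973). The profiles in Section~\ref{sec:two} are a form of the potentials of Chacon and Walsh (1976).

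\paragraph{The structure of the paper}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:fund} derives the inequalities on which the proofs rest. Section~\ref{sec:size} determines the minimal size of a panel. Section~\ref{sec:log} establishes the logarithmic price. Section~\ref{sec:two} treats two states.

\section{The Model and the Main Results}

\subsection{The Model}\label{sec:model}

There is a set $\Omega$ of $d\ge2$ states, a prior $p$ with full support, a finite set $A$ of actions, and a payoff function $u:A\times\Omega\to\dR$. The \emph{market} is a finite set $J$ of consultants. In state $\theta$, consultant $j$ sends the signal $s$ from a finite set with probability $S_j(s|\theta)$, independently of the past. Zero probabilities are allowed. Each consultation costs $c>0$.

A \emph{history} is a finite sequence of consultants and their signals. After each history, a \emph{strategy} chooses, possibly at random, a consultant or a terminal action. Given a strategy, $P_\theta$ and $E_\theta$ denote probability and expectation in state $\theta$. Let $n^\theta_j$ be the expected number of times $j$ is consulted in state $\theta$, and let $T_\theta=\sum_j n_j^\theta$. We consider only strategies for which every $T_\theta$ is finite.

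The \emph{loss} from action $a$ is $g(a,\theta)=\max_{a'}u(a',\theta)-u(a,\theta)$. If $\mathbf a$ is the action taken, the \emph{regret} of the strategy is
\[
\sum_{\theta}p_\theta\rho_\theta,\qquad\text{where}\quad \rho_\theta=cT_\theta+E_\theta\, g(\mathbf a,\theta).
\]
For a panel $J'\subseteq J$, let $\rho(J')$ be the infimum of the regret over strategies that consult only members of $J'$. Equivalently, $\rho(J')$ is the full-information payoff minus the value $V_{J'}(p,c)$. The infimum is unchanged if only pure strategies are allowed.

In an \emph{investment problem}, $A=\Omega$, and project $\theta$ pays $u_\theta>0$ in state $\theta$ and $0$ in the other states. The problem has \emph{unit payoffs} if every $u_\theta$ is $1$. The model of CLS is the investment problem with $d=2$.

The letter $C$ denotes positive absolute constants, which may differ between statements. For $\nu\in\dR_+^J$ we write $|\nu|=\sum_j\nu_j$.

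\subsection{Fundamental inequalities}\label{sec:fund}

Fix a strategy. A \emph{node} is a history together with the consultant approached next, and a \emph{leaf} is a history together with the action then taken. Let $q_\theta(h)$ be the probability in state $\theta$ of a history, node, or leaf $h$, and let $j(h)$ be the consultant at the node $h$. Thus $n_j^\theta$ is the sum of $q_\theta(h)$ over the nodes with $j(h)=j$. The following telescoping identity is proved in Appendix~\ref{app:tel}.

\begin{lemma}\label{lem:tel}
Let $\psi:\dR_+^2\to\dR_+$ be continuous, concave, and homogeneous of degree one. For any two states $\theta,\eta$,
\[
\psi(1,1)-\sum_{\rm leaves}\psi(q_\theta,q_\eta)
=\sum_{{\rm nodes}\ h}\Bigl[\psi(q_\theta,q_\eta)-\sum_s\psi\bigl(q_\theta S_{j(h)}(s|\theta),\,q_\eta S_{j(h)}(s|\eta)\bigr)\Bigr].
\]
\end{lemma}

We measure a consultant by two divergences, both of which remain bounded for revealing consultants.

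\begin{definition}
For $\ep\in(0,\frac18]$, let $\kappa=\kappa(\ep)\in(0,\frac13]$ satisfy $\ep^\kappa=\frac12$. Set
\[
D_j^\ep(\theta,\eta)=1-\sum_sS_j(s|\theta)^{1-\kappa}S_j(s|\eta)^\kappa,\qquad
H_j(\theta,\eta)=\sum_s\Bigl(\sqrt{S_j(s|\theta)}-\sqrt{S_j(s|\eta)}\Bigr)^2 .
\]
\end{definition}

Both are nonnegative. The next lemma describes what a strategy must buy in order to tell two states apart. Note the minimum in part (ii).

\begin{lemma}\label{lem:demand}
Suppose that a set $F$ of leaves satisfies $P_\theta(F)\ge\frac78$ and $P_\eta(F)\le\ep$, where $\ep\in(0,\frac18]$. Then
\[
{\rm(i)}\quad\sum_jn_j^\theta D_j^\ep(\theta,\eta)\ge\frac1{20},\qquad\qquad
{\rm(ii)}\quad\sum_j\min\{n_j^\theta,n_j^\eta\}\,H_j(\theta,\eta)\ge\frac14 .
\]
\end{lemma}

\begin{proof}
(i) Interrupt the strategy at the first history at which $q_\eta>8q_\theta$. In state $\theta$ this happens with probability at most $\frac18$. Hence the set $F'$ of leaves of $F$ that are reached without interruption satisfies $P_\theta(F')\ge\frac34$ and $P_\eta(F')\le\ep$.

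Apply Lemma~\ref{lem:tel} to the interrupted strategy, with $\psi(x,y)=x^{1-\kappa}y^\kappa$. By H\"older's inequality on $F'$ and on its complement, the sum over the leaves is at most
\[
\ep^\kappa+4^{-(1-\kappa)}\le\tfrac12+4^{-2/3}<\tfrac9{10}.
\]
A node with consultant $j$ contributes $q_\theta^{1-\kappa}q_\eta^\kappa D^\ep_j(\theta,\eta)\le 2q_\theta D^\ep_j(\theta,\eta)$, because $8^\kappa\le2$. Summing over the nodes gives (i).

(ii) Apply Lemma~\ref{lem:tel} to the original strategy, with $\psi(x,y)=xy/(x+y)\le\min\{x,y\}$. Here $\psi(1,1)=\frac12$, and the sum over the leaves is at most $P_\theta(F^c)+P_\eta(F)\le\frac14$.

Nodes with $q_\theta q_\eta=0$ contribute nothing. At any other node put $a=q_\theta/(q_\theta+q_\eta)$, $b=1-a$, $x_s=S_j(s|\theta)$ and $y_s=S_j(s|\eta)$. Since $(bx+ay)(ax+by)-xy=ab(x-y)^2$, the node contributes
\[
\psi(q_\theta,q_\eta)\Bigl(1-\sum_s\frac{x_sy_s}{ax_s+by_s}\Bigr)=\psi(q_\theta,q_\eta)\sum_s\frac{ab\,(x_s-y_s)^2}{ax_s+by_s},
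\]
where signals with $x_s=y_s=0$ are omitted. By the Cauchy--Schwarz inequality, $ab(\sqrt x+\sqrt y)^2\le ax+by$. The contribution is therefore at most $\min\{q_\theta,q_\eta\}H_j(\theta,\eta)$. The sum of $\min\{q_\theta,q_\eta\}$ over the nodes with consultant $j$ is at most $\min\{n_j^\theta,n_j^\eta\}$, and (ii) follows.
\end{proof}

Conversely, any vector that satisfies the inequality in (i) can be used to rule out $\eta$.

\begin{definition}
A \emph{certificate} for $\theta$ consists of a nonempty set $\Delta_\theta\subseteq\Omega\setminus\{\theta\}$, tolerances $\ep_{\theta\eta}\in(0,\frac18]$, and a vector $\nu^\theta\in\dR_+^J$ such that
\begin{equation}\label{eq:cert}
\sum_j\nu_j^\theta D_j^{\ep_{\theta\eta}}(\theta,\eta)\ge\frac1{20}\qquad\text{for every }\eta\in\Delta_\theta .
\end{equation}
A \emph{$\theta$-check} is one consultation with a consultant drawn afresh from $\nu^\theta/|\nu^\theta|$. The state $\theta$ is \emph{confirmed} at a history if $d\,q_\eta\le\ep_{\theta\eta}\,q_\theta$ for every $\eta\in\Delta_\theta$.
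\end{definition}

\begin{lemma}\label{lem:confirm}
Fix a certificate for $\theta$ and any rule for choosing consultants.
\begin{enumerate}
\item[(i)] In a state $\eta\in\Delta_\theta$, the probability that $\theta$ is ever confirmed is at most $\ep_{\theta\eta}/d$.
\item[(ii)] Let $\tau$ be a stopping time such that, whenever $\tau<\infty$, at least $n$ $\theta$-checks have been made by stage $\tau$. Then
\[
P_\theta(\tau<\infty\text{ and $\theta$ is not confirmed at }\tau)\le2d^2\exp\bigl(-n/(20|\nu^\theta|)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), sum the inequality $q_\eta\le\ep_{\theta\eta}q_\theta/d$ over the histories at which $\theta$ is first confirmed.

For (ii), fix $\eta\in\Delta_\theta$, let $\kappa=\kappa(\ep_{\theta\eta})$, and let $Z=(q_\eta/q_\theta)^\kappa$. In state $\theta$, consulting $j$ multiplies $Z$ in expectation by $1-D_j^{\ep_{\theta\eta}}(\theta,\eta)\le1$. By Eq.~\eqref{eq:cert}, a $\theta$-check multiplies it in expectation by at most $\exp(-1/(20|\nu^\theta|))$. So if $m$ counts the $\theta$-checks, $Z\exp(m/(20|\nu^\theta|))$ is a nonnegative supermartingale that starts at $1$. If the inequality for $\eta$ fails at $\tau$, then $Z>(\ep_{\theta\eta}/d)^\kappa\ge1/(2d)$. Optional stopping, Markov's inequality, and a union bound over $\eta$ give the claim.
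\end{proof}

\subsection{The minimal size of a panel}\label{sec:size}

In this section the payoffs are arbitrary. In particular, the bound does not depend on the number of actions.

\begin{theorem}\label{thm:size}
In every problem with $d$ states there is a panel $J'$ with
\[
|J'|\le d(d-1)\qquad\text{and}\qquad\rho(J')\le Cd^2\ln d\cdot\rho(J).
\]
Conversely, for every $d\ge 2$ and every $M$ there is an investment problem with $d$ states and unit payoffs in which every panel of fewer than $d(d-1)$ consultants has $\rho(J')>M\rho(J)$.
\end{theorem}

\begin{proof}
The converse is shown in Example~\ref{ex:size}. For the first claim, we fix a pure strategy $\sigma$ and construct a panel and a strategy whose regret is at most $Cd^2\ln d$ times that of $\sigma$. This suffices, as there are finitely many panels. We may assume that $\sigma$ consults at least once, so that $T_\theta\ge1$ and $\rho_\theta>0$ for every $\theta$.

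\emph{Step 1: an action for each state.} For every $\theta$ there is an action $a_\theta$ such that
\begin{equation}\label{eq:action}
g(a_\theta,\theta)\le2\rho_\theta\qquad\text{and}\qquad P_\theta\bigl(g(\mathbf a,\eta)\ge g(a_\theta,\eta)\bigr)\ge\frac1{2d}\quad\text{for all }\eta\ne\theta .
\end{equation}
Indeed, under the law of $\mathbf a$ in state $\theta$, the actions that violate the first condition have probability at most $\frac12$. Those that violate the second condition for a given $\eta$ have probability less than $\frac1{2d}$.

Let $\Delta_\theta=\{\eta: g(a_\theta,\eta)\ge40d\rho_\eta\}$. This set does not contain $\theta$. If it is empty for some $\theta$, taking $a_\theta$ at once proves the claim. Otherwise, put $\ep_{\theta\eta}=5d\rho_\eta/g(a_\theta,\eta)\in(0,\frac18]$ for $\eta\in\Delta_\theta$.

\emph{Step 2: the panel.} Consider the strategy that runs $\sigma$ independently $5d$ times. For $\eta\in\Delta_\theta$, let $F$ be the event that some run recommends an action $a$ with $g(a,\eta)\ge g(a_\theta,\eta)$. By Eq.~\eqref{eq:action}, $P_\theta(F)\ge1-e^{-5/2}>\frac78$. By Markov's inequality, $P_\eta(F)\le\ep_{\theta\eta}$. Lemma~\ref{lem:demand}(i) shows that the vector $5d\,n^\theta$ satisfies Eq.~\eqref{eq:cert}.

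Minimize $|\nu|$ over $\nu\ge0$ subject to these at most $d-1$ constraints. A basic optimal solution $\nu^\theta$ has at most $d-1$ positive coordinates, and $|\nu^\theta|\le5dT_\theta$. Let $J'$ be the union of the supports of the vectors $\nu^\theta$.

\emph{Step 3: the strategy.} Proceed in cycles, each consisting of one $\theta$-check for every $\theta$. When some $\theta$ is confirmed at the end of a cycle, take $a_\theta$ for one such $\theta$. By Lemma~\ref{lem:confirm}(ii), the expected number of cycles in state $\eta$ is at most $1+20|\nu^\eta|(1+\ln(2d^2))$. The expected number of consultations is thus at most $Cd^2\ln d\cdot T_\eta$.

In state $\eta$, an action $a_\theta$ with $\eta\notin\Delta_\theta$ loses less than $40d\rho_\eta$. By Lemma~\ref{lem:confirm}(i), each $\theta$ with $\eta\in\Delta_\theta$ adds at most $g(a_\theta,\eta)\ep_{\theta\eta}/d=5\rho_\eta$ to the expected loss. The expected loss is therefore at most $45d\rho_\eta$.
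\end{proof}

The next two examples use the following remark.

\begin{remark}\label{rem:small}
Fix a market, a prior, unit payoffs, and an integer $k\ge1$. Call a history \emph{ambiguous} if its signals are possible in at least two states. A pure strategy that stops at an ambiguous history of length at most $k$ errs with probability at least $\gamma^k\min_\theta p_\theta$, where $\gamma$ is the smallest positive signal probability. Hence, for $c$ small enough, a pure strategy with regret at most $kc$ never stops at such a history.
\end{remark}

\begin{example}\label{ex:size}
Let the prior be uniform, fix $k\ge1$, and let $c$ be as small as Remark~\ref{rem:small} requires. There is one consultant for each ordered pair $(\theta,\eta)$ of distinct states. He sends the signal $1$ with probability $\frac12$ in state $\theta$, with probability $0$ in state $\eta$, and with probability $\frac1{2k}$ in every other state. Otherwise he sends $0$.

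The investor can consult everyone cyclically until only one state remains possible. Each cycle excludes each false state with probability at least $\frac12$, so $\rho(J)\le2d^3c$.

Suppose that $J'$ omits the consultant $(\theta,\eta)$. In state $\theta$, each consultation then excludes $\eta$ with probability at most $\frac1{2k}$. With probability at least $\frac12$, the history stays ambiguous for $k$ stages. By Remark~\ref{rem:small}, $\rho(J')\ge kc/(2d)$. The price is at least $k/(4d^4)$, and $k$ is arbitrary.
\end{example}

\subsection{Panels with a logarithmic price}\label{sec:log}

We now turn to investment problems, and show that a panel larger by only a constant factor has a logarithmic price. The main step involves neither the prior nor the payoffs.

\begin{theorem}\label{thm:log}
Suppose that a strategy errs with probability at most $\ep_\theta\in(0,\frac18]$ in each state $\theta$, and makes $T_\theta$ consultations on average in that state. Then there is a strategy that uses at most $Cd^2$ consultants and, in each state $\theta$, errs with probability at most $\ep_\theta$ and makes at most $C\ln d\cdot T_\theta$ consultations on average.
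\end{theorem}

We use the following result of de Carli Silva, Harvey, and Sato (2016), stated for a fixed accuracy. The symbol $\preceq$ denotes the positive semidefinite order.

\begin{sparse}
Let $B_1,\dots,B_m$ be symmetric positive semidefinite $n\times n$ matrices, of any rank, with sum $B$. There is $y\in\dR_+^m$ with at most $Cn$ nonzero coordinates such that $B\preceq\sum_jy_jB_j\preceq2B$.
\end{sparse}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
For $\theta\neq\eta$, Lemma~\ref{lem:demand} applies with $\ep=\ep_\eta$ to the event that project $\theta$ is chosen. The probabilities of this event in the two states differ by at least $\frac34$. The strategy must therefore make a first consultation with probability at least $\frac34$, and so $T_\theta\ge\frac34$.

\emph{Step 1: the panel.} Let $\Gamma_j$ be the Gram matrix of the $d$ vectors $\bigl(\sqrt{S_j(s|\eta)}\bigr)_s$, $\eta\in\Omega$. Then $H_j(\eta,\zeta)$ is the value of the quadratic form of $\Gamma_j$ at the difference of the unit vectors of $\eta$ and $\zeta$. Fix $\theta$, and apply the sparsification theorem to the $2d\times2d$ block-diagonal matrices
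\[
B_j=n_j^\theta\,\Bigl(\Gamma_j\ \oplus\ \operatorname{diag}\bigl(D_j^{\ep_\eta}(\theta,\eta)\bigr)_{\eta\ne\theta}\ \oplus\ (1)\Bigr).
\]
Put $\nu_j^\theta=y_jn_j^\theta$. This vector has at most $Cd$ positive coordinates. By the third block, $T_\theta\le|\nu^\theta|\le2T_\theta$. By the second block and Lemma~\ref{lem:demand}(i), $\nu^\theta$ is a certificate for $\theta$, with $\Delta_\theta=\Omega\setminus\{\theta\}$ and $\ep_{\theta\eta}=\ep_\eta$. By the first block,
\[
H^\theta(\eta,\zeta):=\sum_j\nu_j^\theta H_j(\eta,\zeta)\ \ge\ \sum_jn_j^\theta H_j(\eta,\zeta)\qquad\text{for all }\eta,\zeta .
\]
The panel is the union of the supports of the $d$ vectors $\nu^\theta$.

As $H_j$ is a squared Euclidean distance, $H_j(\theta,\eta)\le2H_j(\eta,\zeta)+2H_j(\theta,\zeta)$. Multiply by $\min\{n_j^\theta,n_j^\eta\}$, and bound this minimum by $n_j^\theta$ in the first term on the right and by $n_j^\eta$ in the second. Summing over $j$ and using Lemma~\ref{lem:demand}(ii), we obtain
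\begin{equation}\label{eq:triple}
H^\theta(\eta,\zeta)+H^\eta(\theta,\zeta)\ge\frac18\qquad\text{for all }\theta\ne\eta\text{ and all }\zeta .
\end{equation}

\emph{Step 2: a search procedure.} Let $t\ge1$ be such that $U_t=\{\theta:|\nu^\theta|\le t\}$ is nonempty, and let $M=\lceil256\,t\ln d\rceil$. We claim that some randomized procedure consults the panel at most $M$ times, names an element of $U_t$, and is correct with probability at least $\frac78$ in every state in $U_t$.

There are finitely many pure procedures of this length. By the minimax theorem, it is enough to achieve an average error probability of at most $\frac18$ under each given prior on $U_t$.

Fix such a prior. At each of $M$ stages, with current posterior $\pi$, draw $\theta$ from $\pi$. Consult $j$ with probability $\nu_j^\theta/t$, and skip the stage with the remaining probability. At the end, name a most likely state.

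Let $\bar S_j=\sum_\eta\pi_\eta S_j(\cdot|\eta)$. Consulting $j$ lowers the expected entropy of the posterior by
\[
\sum_\eta\pi_\eta\,\mathrm{KL}\bigl(S_j(\cdot|\eta)\,\big\|\,\bar S_j\bigr)\ \ge\ \sum_\eta\pi_\eta\Bigl\|\sqrt{S_j(\cdot|\eta)}-\sqrt{\bar S_j}\Bigr\|^2\ \ge\ \frac12\sum_{\eta,\zeta}\pi_\eta\pi_\zeta H_j(\eta,\zeta).
\]
The first inequality is the standard comparison between the Kullback--Leibler divergence and the Hellinger distance. The second holds because the mean squared distance from any point is at least the variance. By symmetrizing in $\theta,\eta$ and using Eq.~\eqref{eq:triple}, one stage lowers the expected entropy by at least
\[
\frac1{2t}\sum_{\theta,\eta,\zeta}\pi_\theta\pi_\eta\pi_\zeta H^\theta(\eta,\zeta)\ \ge\ \frac{1-\sum_\theta\pi_\theta^2}{32t}\ \ge\ \frac{1-\max_\theta\pi_\theta}{32t}.
\]
The initial entropy is at most $\ln d$. Since posteriors form a martingale, $E[1-\max_\theta\pi_\theta]$ does not increase over time. After $M$ stages this quantity, which is the error probability, is at most $32t\ln d/M\le\frac18$. The claim follows.

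\emph{Step 3: the strategy.} Proceed in rounds $t=1,2,4,\dots$, skipping those with $U_t=\emptyset$. In round $t$, run the search procedure on fresh signals, and let $\hat\theta$ be the state it names. Then make $\lceil20t\ln(16d^2)\rceil$ $\hat\theta$-checks. If $\hat\theta$ is now confirmed, on the basis of the entire history, invest in it. Otherwise go to the next round. Round $t$ takes at most $Ct\ln d$ consultations.

Fix the true state $\theta$, and let $t_0$ be the first round with $\theta\in U_{t_0}$. As $|\nu^\theta|\ge\frac34$, we have $t_0\le2|\nu^\theta|\le4T_\theta$. Let $f_i$ be the probability that the investor continues after round $2^it_0$, and set $f_{-1}=1$. Given that this round is reached, the search errs with probability at most $\frac18$. By Lemma~\ref{lem:confirm}(ii), the probability that the round is reached, the search is correct, and $\theta$ is not confirmed is at most
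\[
2d^2(16d^2)^{-2^i}\le8^{-(i+1)} .
\]
Hence $f_i\le f_{i-1}/8+8^{-(i+1)}$, and so $f_i\le(i+2)8^{-(i+1)}$. The expected number of consultations is at most
\[
C\ln d\cdot t_0\Bigl(2+\sum_{i\ge0}2^{i+1}f_i\Bigr)=O(\ln d)\cdot T_\theta .
\]
Finally, by Lemma~\ref{lem:confirm}(i), each wrong project is chosen in state $\theta$ with probability at most $\ep_\theta/d$.
\end{proof}

\begin{corollary}
Suppose that an investment problem has an optimal strategy that errs with probability at most $\frac18$ in every state. Then some panel $J'$ of at most $Cd^2$ consultants satisfies $V_{J'}\bigl(p,c/(C\ln d)\bigr)\ge V_J(p,c)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:log} with tolerances that converge to the error probabilities of the optimal strategy. One of the finitely many panels occurs infinitely often.
\end{proof}

With unit payoffs no assumption on the optimal strategy is needed, and the order of the price is exact.

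\begin{theorem}\label{thm:price}
In every investment problem with unit payoffs there is a panel $J'$ with
\[
|J'|\le Cd^2\qquad\text{and}\qquad\rho(J')\le C\ln d\cdot\rho(J).
\]
Conversely, for every large $d$ there is such a problem in which every panel of at most $2^{d^{1/3}}$ consultants has $\rho(J')\ge\frac1{40}\ln d\cdot\rho(J)$.
\end{theorem}

\begin{proof}
The converse is shown in Example~\ref{ex:log}. Fix a pure strategy; as before, we may assume that it consults at least once. Let $e_\theta$ be its error probabilities, so that $\rho_\theta=cT_\theta+e_\theta$ with $T_\theta\geq1$. Let $\Omega_0=\{\theta:e_\theta\le\frac18\}$.

If $|\Omega_0|\le1$, invest at once, choosing the element of $\Omega_0$ if there is one. The loss in each state $\theta$ is at most $8e_\theta$.

Otherwise, replace projects outside $\Omega_0$ by an arbitrary project in $\Omega_0$, and apply Theorem~\ref{thm:log} to the state space $\Omega_0$ with $\ep_\theta=\max\{e_\theta,\min\{c,\frac18\}\}$. Let $T'_\theta\le C\ln d\cdot T_\theta$ be the expected number of consultations of the resulting strategy. Force this strategy to invest after at most $\lfloor1/c\rfloor$ consultations. By Markov's inequality, this adds at most $cT'_\theta$ to the error probability in a state $\theta\in\Omega_0$. The regret in such a state is at most $e_\theta+c+2cT'_\theta=O(\ln d)\rho_\theta$. In any other state it is at most $2\le16e_\theta$.
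\end{proof}

In the following example one consultant draws up a list of suspects, and for every possible list there is a consultant who can clear it. A small panel rarely contains the one who is needed.

\begin{example}\label{ex:log}
Let $\Omega=\{0,1,\dots,n\}$, where $n=d-1$. Set $k=\lfloor\frac14\log_2n\rfloor$ and $m=2k\lceil2^{d^{1/3}}\rceil$. For large $d$ there are sets $Q_1,\dots,Q_m\subseteq\{1,\dots,n\}$ with two properties:
\begin{enumerate}
\item[(a)] No two states in $\Omega$ belong to exactly the same sets.
\item[(b)] For any disjoint sets of indices $X,X'$, each of size at most $k$, some state $\eta\neq0$ lies in $Q_i$ for all $i\in X$ and for no $i\in X'$.
\end{enumerate}
To see this, choose the sets independently and uniformly. Property (a) fails with probability at most $d^22^{-m}$. Property (b) fails with probability at most $(m+1)^{2k}(1-4^{-k})^n\le(m+1)^{2k}e^{-\sqrt n}$. Both bounds tend to $0$.

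Consultant $0$ announces an index in $\{1,\dots,m\}$. It is uniform in state $0$, and uniform on $\{i:\eta\in Q_i\}$ in a state $\eta\ne0$; this set is nonempty by (a). Consultant $i\ge1$ reports whether the state lies in $Q_i$. State $0$ has prior probability $1-1/m$, the other states are equally likely, and $c$ is as small as Remark~\ref{rem:small} requires.

With the whole market, the investor approaches consultant $0$, and then the consultant $i$ whom he announces. A negative report proves that the state is $0$. After a positive report she learns the state from consultants $1,\dots,m$. Hence $\rho(J)\le3c$.

Now let $|J'|\le2^{d^{1/3}}$. In state $0$, with probability at least $\frac12$, none of the first $k$ announcements of consultant $0$ would be a member of $J'$. On this event, by (b), the history stays ambiguous for $k$ stages. By Remark~\ref{rem:small}, $\rho(J')\ge kc/4$. The price is at least $k/12$, which exceeds $\frac1{40}\ln d$ for large $d$.
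\end{example}

\subsection{Two-state investment problem}\label{sec:two}

In this section $\Omega=\{r,\ell\}$, the prior and the payoffs $u_r,u_\ell$ are arbitrary, and some consultant is informative. Write $\theta^c$ for the state other than $\theta$, and $v_\theta=p_\theta u_\theta$. Investing at once in $\theta^c$ has regret $v_\theta$.

\begin{definition}
The \emph{profile} of consultant $j$ in state $\theta$ is
\[
k_j^\theta(z)=\min\{1,e^z\}-\sum_s\min\bigl\{S_j(s|\theta),\,e^zS_j(s|\theta^c)\bigr\},\qquad z\in\dR .
\]
His \emph{index} at level $w>0$ is the largest integral of $k_j^\theta$ over an interval of length $w$. We denote by $I_\theta(w)$ the largest index in the market.
\end{definition}

The profile equals $\sum_s(S_j(s|\theta)-e^zS_j(s|\theta^c))_+$ for $z\ge0$, and $\sum_s(e^zS_j(s|\theta^c)-S_j(s|\theta))_+$ for $z\le0$. It is thus nonnegative, nondecreasing up to $0$, and nonincreasing afterwards, so the best interval can be taken to contain $0$. The integral over the whole line is the Kullback--Leibler divergence. The index counts only the part of it that is useful to an investor who needs $w$ units of log-likelihood. For a consultant who reveals the state with probability $t$ and is otherwise silent, the index is $tw$.

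The function $I_\theta(w)/w$ is continuous, positive, and nonincreasing, while $(e^w-1-w)/w$ increases from $0$ to $\infty$. Hence there is a unique $w_\theta>0$ such that
\begin{equation}\label{eq:w}
\mu_\theta\,(e^{w_\theta}-1-w_\theta)=\tfrac23\,v_{\theta^c},\qquad\text{where}\quad\mu_\theta=\frac{c\,p_\theta}{I_\theta(w_\theta)} .
\end{equation}
Let $j_\theta$ be a consultant who attains $I_\theta(w_\theta)$, and set
\[
W=\mu_rw_r+\mu_\ell w_\ell,\qquad\qquad\rho^*=\min\{v_r,\ v_\ell,\ 3W\}.
\]

\begin{definition}
The \emph{index rule} invests at once in the better project if $\rho^*=\min\{v_r,v_\ell\}$. Otherwise, it invests in $\theta$ as soon as the likelihood ratio $q_\theta/q_{\theta^c}$ is at least $e^{w_\theta}/4$. Until then it consults $j_r$ when the posterior probability of $r$ is at least $\frac12$, and $j_\ell$ when it is not.
\end{definition}

\begin{theorem}\label{thm:three}
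In every two-state investment problem $\rho(J)\ge\rho^*/3$, and the regret of the index rule is at most $\rho^*$. In particular,
\[
\rho(\{j_r,j_\ell\})\le3\rho(J).
\]
Conversely, for every $M<3$ there is a two-state investment problem in which every panel of two consultants has $\rho(J')>M\rho(J)$.
\end{theorem}

\begin{proof}
The converse is shown in Example~\ref{ex:three}. Given a strategy, let $\alpha$ and $\beta$ be its error probabilities in states $\ell$ and $r$, respectively, and let $Y=\ln(q_r/q_\ell)$. Lemma~\ref{lem:tel} with $\psi(x,y)=\min\{x,e^zy\}$ gives
\begin{equation}\label{eq:K}
K(z):=\min\{1,e^z\}-\sum_{\rm leaves}\min\{q_r,e^zq_\ell\}=\sum_hq_r(h)\,k^r_{j(h)}\bigl(z-Y(h)\bigr),
\end{equation}
where the last sum is over the nodes with $q_rq_\ell>0$.

\emph{Step 1: the lower bound.} For $z\ge0$ we have $K(z)\ge1-\beta-e^z\alpha$. Integrating Eq.~\eqref{eq:K} over $[0,w_r]$ yields
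\[
T_rI_r(w_r)\ge(1-\beta)w_r-\alpha(e^{w_r}-1).
\]
Multiply by $\mu_r$, add the analogous inequality for $\ell$, and use Eq.~\eqref{eq:w}:
\[
c(p_rT_r+p_\ell T_\ell)\ge W-\alpha\bigl(\tfrac23v_\ell+W\bigr)-\beta\bigl(\tfrac23v_r+W\bigr).
\]
The left-hand side is nonnegative, so we may multiply the right-hand side by $\rho^*/(3W)\le1$. Since $\rho^*\le\min\{v_r,v_\ell\}$, the expected fees are at least $\rho^*/3-\alpha v_\ell-\beta v_r$. Thus the regret is at least $\rho^*/3$.

\emph{Step 2: reduction of the upper bound.} We may assume that $3W<\min\{v_r,v_\ell\}$. By Eq.~\eqref{eq:w}, $e^{w_\theta}-1>3w_\theta$, and hence $w_\theta>1.9$ for both states. Both thresholds of the rule therefore exceed $1$. Since $j_r$ and $j_\ell$ are informative, the rule stops in finite expected time.

Write $w=w_r$, $b=w-\ln4$, and $x_0=\ln(p_r/p_\ell)$. Let $\Phi$ be the expected total fee paid to $j_r$ at posteriors of at least $\frac12$. We show that
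\begin{equation}\label{eq:half}
\Phi+v_\ell\alpha\le3\mu_rw .
\end{equation}
Adding the symmetric inequality then bounds the regret by $3W$.

\emph{Step 3: the fees.} The nodes counted in $\Phi$ have $-x_0\le Y<b$, and each has probability $p_rq_r(1+e^{-Y-x_0})$. Let $[a-w,a]$, with $0\le a\le w$, be an interval over which $k^r_{j_r}$ integrates to $I_r(w)$. Then
\[
\Phi=\mu_r\sum_hq_r(h)\bigl(1+e^{-Y(h)-x_0}\bigr)\int_{Y(h)+a-w}^{Y(h)+a}k_{j_r}^r\bigl(z-Y(h)\bigr)\,dz,
\]
the sum being over these nodes. Within the integral, $Y(h)\ge\max\{-x_0,z-a\}$. By Eq.~\eqref{eq:K},
\begin{equation}\label{eq:Phi}
\Phi\le\mu_r\int_{[a-w-x_0,\ a+b]}\bigl(1+\min\{1,e^{a-x_0-z}\}\bigr)K(z)\,dz .
\end{equation}

At the leaves where $r$ is chosen, $q_r\ge e^bq_\ell$. Hence $\lambda:=\alpha e^b\in[0,1]$, and these leaves contribute at least $\alpha\min\{e^b,e^z\}$ to the sum that defines $K$. With $K_0(z)=\min\{1,e^z\}$, this gives
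\[
K(z)\le(1-\lambda)K_0(z)+\lambda\bigl(K_0(z)-K_0(z-b)\bigr).
\]
The function $K_0(z)-K_0(z-b)$ is nonnegative and has integral $b$, and the weight in Eq.~\eqref{eq:Phi} is at most $2$. If $K$ is replaced by $K_0$, the integral in Eq.~\eqref{eq:Phi} is at most $3w$; see Appendix~\ref{app:calc}. Therefore
\[
\Phi\le\mu_r\bigl(3(1-\lambda)w+2\lambda b\bigr).
\]

\emph{Step 4: the error.} By Eq.~\eqref{eq:w},
\[
v_\ell\alpha=\lambda v_\ell e^{-b}=6\lambda\mu_r\bigl(1-(1+w)e^{-w}\bigr).
\]
Appendix~\ref{app:calc} shows that $2b+6(1-(1+w)e^{-w})\le3w$ for $w\ge1.9$. Together with Step 3, this proves Eq.~\eqref{eq:half}.
\end{proof}

The last example explains the constant. With the whole market the investor pays for one strong signal. With two consultants she pays for two strong signals, and about as much again as for one of them while she approaches the wrong consultant.

\begin{example}\label{ex:three}
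Let $p_r=\frac12$ and let the payoffs be unit. Fix $0<t\le\frac1{13}$, and let $c=e^{-\Lambda}$, where $\Lambda\to\infty$. There are three consultants. The \emph{estimator} names the true state with probability $1/(1+e^{-2t^2\Lambda})$, and otherwise names the other state. For each $\theta$, the \emph{$\theta$-specialist} sends the signal $1$ with probability $t$ in state $\theta$ and with probability $te^{-(1-t^2)\Lambda}$ in state $\theta^c$. Otherwise he sends $0$.

With the whole market, the investor repeats the following round. She consults the estimator, and then consults the specialist for the named state up to $\lceil\sqrt\Lambda\rceil$ times, investing in that state at the first signal $1$. A round takes at most $1+1/t+o(1)$ consultations on average. It ends in an investment with probability $1-o(1)$, and in a wrong one with probability at most $\lceil\sqrt\Lambda\rceil e^{-(1+t^2)\Lambda}=o(c)$. Thus
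\[
\rho(J)\le c\,\bigl(1+1/t+o(1)\bigr).
\]

Now consider pure strategies that use a given pair of consultants and have regret at most $3c/t$. Let $N$ be the number of consultations. The error probabilities are $O(e^{-\Lambda})$. By a change of measure, the probability in state $\theta$ of choosing $\theta$ with $\ln(q_\theta/q_{\theta^c})<(1-t^2/2)\Lambda$ is $o(1)$. By Markov's inequality, $P(N>\sqrt\Lambda)=o(1)$. A signal $0$ changes the log-likelihood ratio by at most $1$. So, with probability $1-o(1)$, the other signals must contribute more than $(1-t^2)\Lambda$ in favor of the true state.

If the pair omits the $\theta$-specialist, then in state $\theta$ this requires at least $(1-t^2)/(2t^2)$ signals from the estimator. Hence $\liminf E[N]\ge(1-t^2)/(4t^2)>3/t$, which contradicts the bound on the regret.

If the pair consists of the two specialists, it requires two signals $1$. Continue the strategy arbitrarily after it stops. Until the first signal $1$ it follows a fixed sequence of consultants. If $i$ of the first $n$ of them are the $r$-specialist, then for fixed $n$ the probability that all $n$ signals are $0$ is
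\[
\tfrac12\bigl((1-t)^i+(1-t)^{n-i}\bigr)-o(1)\ \ge\ (1-t)^{n/2}-o(1).
\]
After the first signal $1$, each consultation produces another with probability at most $t$. In the limit, therefore, $N$ stochastically dominates the sum of two independent geometric variables with parameters $1-\sqrt{1-t}$ and $t$. By Fatou's lemma,
\[
\liminf E[N]\ge\frac1{1-\sqrt{1-t}}+\frac1t=\frac{2+\sqrt{1-t}}t .
\]
Every pair thus has a price of at least $(2+\sqrt{1-t})/(1+t)-o(1)$. This is arbitrarily close to $3$ when $t$ is small.
\end{example}

\begin{remark}
We have not determined the best dependence on $d$ for arbitrary payoffs. For panels of order $d^2$, the worst-case price lies between order $\ln d$ (Theorem~\ref{thm:price}) and order $d^2\ln d$ (Theorem~\ref{thm:size}).
\end{remark}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:tel}}\label{app:tel}

Give each history, node, and leaf the weight $\psi(q_\theta,q_\eta)$. The DM's choice at a history does not depend on the state. By homogeneity, the weight of a history therefore equals the total weight of the nodes and leaves that immediately follow it. The bracket in the lemma is the weight of a node minus the total weight of the histories that immediately follow it. It is nonnegative, since a concave homogeneous function is superadditive.

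Summing over the first $n$ stages gives the identity for these stages, up to a remainder equal to the total weight of the histories of length $n$. By continuity and homogeneity, $\psi(x,y)$ is at most a constant times $x+y$. The remainder is thus at most a constant times $(T_\theta+T_\eta)/n$. Letting $n\to\infty$ completes the proof.

\subsection{Two estimates in the proof of Theorem~\ref{thm:three}}\label{app:calc}

Recall that $w\ge1.9$ and $b=w-\ln4$, so that $3w=b+2w+\ln4$.

\emph{The estimate in Step 3.} Shift the variable in Eq.~\eqref{eq:Phi} by $w-a\ge0$. As $K_0$ is nondecreasing, the integral with $K_0$ in place of $K$ is at most $A_1+A_2$, where
\[
A_1=\int_{[-x_0,\ b+w]}K_0(z)\,dz,\qquad A_2=\int_0^\infty\min\{1,e^{w-z}\}\,K_0(z-x_0)\,dz .
\]
An integral over an empty interval is $0$. There are three cases.
\begin{itemize}
\item If $x_0\le0$, then $A_1\le b+w$ and $A_2\le w+1$.
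\item If $0\le x_0\le w$, then $A_1=b+w+1-e^{-x_0}$ and $A_2=w+2-x_0-e^{-x_0}$. Since $x_0+2e^{-x_0}\ge1+\ln2$, the sum is at most $b+2w+2-\ln2$.
\item If $x_0\ge w$, then $A_1\le b+w+1$. Also $A_2\le2$, because $A_2$ is nonincreasing in $x_0$. The sum is at most $b+2w+1.1$.
\end{itemize}
Each of the numbers $1$, $2-\ln2$, and $1.1$ is smaller than $\ln4$. Hence $A_1+A_2\le3w$.

\emph{The estimate in Step 4.} The claim is equivalent to
\[
w+6(1+w)e^{-w}\ge6-2\ln4,
\]
and the right-hand side is less than $3.23$. The inequality is clear for $w\ge3.3$. The function $6(1+w)e^{-w}$ is decreasing. It exceeds $1.7$ at $w=2.5$, which covers $[1.9,2.5]$, and it exceeds $0.9$ at $w=3.3$, which covers $[2.5,3.3]$.

\end{document}
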